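# The Convergence of the Chebyshev–Halley Family outside the Parameter Interval [0, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han proved that the Chebyshev–Halley iterations with parameter $0\le\lambda\le1$ converge in Banach spaces under the $\gamma$-condition with $\alpha\le3-2\sqrt2$. We show that the same hypotheses suffice for $-\frac12\le\lambda\le\frac98$ in Hilbert spaces, and for $\lambda$ in a neighbourhood of $[0,1]$, depending only on $p$, in closed subspaces of $L^p$, $1<p<\infty$. In $\ell^1$ they do not suffice for any $\lambda<0$. In an arbitrary Banach space, a parameter at a sufficiently small distance $\delta$ from $[0,1]$ is allowed once the bound on $\alpha$ is lowered by an amount exponentially small in $\delta^{-1/2}$. Explicit error estimates are given.

*Key words:* Chebyshev–Halley family, Majorizing method, $\gamma$-Condition, Geometry of Banach spaces.

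## 1. Introduction

Suppose that $f$ is a $C^2$ map from an open subset $D$ of a Banach space $E$ into a Banach space $F$, both real or both complex. The Chebyshev–Halley iterations for the equation $f(x)=0$ are

$$x_{n+1}=G_{f,\lambda}(x_n),\qquad G_{f,\lambda}(x)=x-\Big[I+\tfrac12H_f(x)\big(I-\lambda H_f(x)\big)^{-1}\Big]f'(x)^{-1}f(x),\tag{1.1}$$

where $H_f(x)=f'(x)^{-1}f''(x)f'(x)^{-1}f(x)$ and $\lambda$ is real. The values $\lambda=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods.

Gutiérrez and Hernández [3] proved a semilocal theorem for $0\le\lambda\le1$ with a cubic majorizing polynomial. Han [4, Theorem 4.1] proved convergence on the same interval under the $\gamma$-condition with $\alpha\le\alpha_*:=3-2\sqrt2$. This constant cannot be raised, since for larger $\alpha$ there may be no zero. Wang and Li [9] treated general majorants, and Ling and Xu [7] refined the theory for Halley's method. Hernández and Romero [5] replaced the bracket in (1.1) by a power series in $H_f$ with nonnegative, nonincreasing coefficients (see also [7, Section 6]). For (1.1) this again means $0\le\lambda\le1$.

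Outside that interval, the expansion of the step or of the residual has terms of both signs, and termwise majorization fails. Huang and Ma [6] obtained local results, near a given zero, for all real parameters, and [2] allows negative parameters in a related family. We know of no semilocal theorem for (1.1) under the $\gamma$-condition that keeps the constant $\alpha_*$ for some $\lambda\notin[0,1]$.

We show that whether this can be done depends on the space. Throughout, $\delta=\operatorname{dist}(\lambda,[0,1])$. Theorem 4.1 gives convergence under the $\gamma$-condition with $\alpha\le\alpha_*$ in each of the following cases.

* **(A)** $\delta\le1/(3K(E)+14)$. Here $K(E)\in[1,\infty]$ is a geometric constant, defined in Section 3, which is finite for closed subspaces of $L^p$, $1<p<\infty$. When $K(E)=\infty$ this is Han's interval.
* **(B)** $E$ is a Hilbert space and $-\frac12\le\lambda\le\frac98$.
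* **(C)** $E$ is arbitrary, and $\delta\le1/(330N^2)$ and $\alpha\le\alpha_*-7\cdot4^{-N}$ for some integer $N\ge5$.

For $\lambda\le1$, cases (A) and (B) also hold for general majorizing functions (Theorem 3.1). The idea is to let the majorizing sequence depend on the orbit. If the Newton step and its correction are not parallel, the residual may be larger than in the scalar model, but the step is shorter, and the gain covers the loss.

Theorem 5.1 shows that some assumption on $E$ or on $\alpha$ is needed: for every $\lambda<0$ the iteration can break down in $\ell^1$, even with $\alpha<\alpha_*$.

## 2. Majorizing Function

Let $x_0\in D$ and let $f'(x_0)$ be invertible. Replacing $f$ by $f'(x_0)^{-1}f$ does not change (1.1), so we assume $F=E$ and $f'(x_0)=I$.

**Definition 1.** *Let $\beta,\gamma>0$ and $\alpha=\beta\gamma$. The map $f$ satisfies the $\gamma$-condition at $x_0$ if it is $C^3$, $D$ contains the ball $\gamma\|x-x_0\|\le1-1/\sqrt2$, and on this ball*

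$$\|f(x_0)\|\le\beta,\qquad\|f''(x_0)\|\le2\gamma,\qquad\|f'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x_0\|)^4}.$$

Formula (2.4) of [4] is printed with the exponent 3. The exponent 4 gives a weaker hypothesis, and it is the one used in the proofs of [4] and in [7].

Multiplying the norm by $\gamma$, we may take $\gamma=1$. Put

$$h(t)=\alpha-t+\frac{t^2}{1-t},\qquad g(t)=h(t)+\alpha_*-\alpha,\qquad c=\frac1{\sqrt2},\qquad r=1-c.$$

The function $g$ has a double zero at $r$. For $\alpha\le\alpha_*$, the first zero of $h$ is $r_1=\frac14\big(1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}\big)\le r$.

**Definition 2.** *Let $\varphi\in C^2[0,t^*]$ be positive on $[0,t^*)$, with $\varphi(t^*)=0$, $\varphi'(0)=-1$, and $\varphi''$ positive and strictly increasing. It is a majorizing function of $f$ if $D$ contains the ball $\|x-x_0\|\le t^*$, $\|f(x_0)\|\le\varphi(0)$, $\|f''(x_0)\|\le\varphi''(0)$, and*

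$$\|f''(y)-f''(x)\|\le\varphi''(t')-\varphi''(t)\quad\text{whenever }\|x-x_0\|\le t,\ \ \|y-x\|\le t'-t,\ \ t'\le t^*.\tag{2.1}$$

Under the $\gamma$-condition with $\alpha\le\alpha_*$, integration of $f'''$ shows that $h$ (with $t^*=r_1$) and $g$ (with $t^*=r$) are both majorizing functions. The next lemma is standard (see [4, 7]).

**Lemma 1.** *If $\varphi$ is a majorizing function and $\|x-x_0\|\le t<t^*$, then $\varphi'(t)<0$, $0<H_\varphi(t)\le\frac12$, and*

$$\|f''(x)\|\le\varphi''(t),\qquad\|I-f'(x)\|\le1+\varphi'(t)<1,\qquad\|f'(x)^{-1}\|\le1/|\varphi'(t)|.$$

*Proof.* Convexity gives $\varphi'(t)<0$. The quadratic Taylor polynomial of $\varphi$ at $t$ is positive at $t$ and nonpositive at $t^*$. Its discriminant is therefore nonnegative, which means $H_\varphi(t)\le\frac12$. The three bounds follow in turn from (2.1), integration along $[x_0,x]$, and the Neumann series. ∎

At a point $x$ where $G_{f,\lambda}$ is defined, write

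$$\Gamma=f'(x)^{-1},\qquad d=-\Gamma f(x),\qquad a\circ b=-\Gamma f''(x)(a,b),\qquad H=H_f(x).$$

Then $Hw=d\circ w$, and

$$G_{f,\lambda}(x)=x+d+\tfrac12z,\qquad\text{where } z=H(d+\lambda z).\tag{2.2}$$

Part (a) of the next lemma is the identity behind [4, Lemma 4].

**Lemma 2.** (a) *For $w=d+z/2$,*
$$f(x)+f'(x)w+\tfrac12f''(x)(w,w)=\tfrac12f''(x)\big(z,(1-\lambda)d+z/4\big).$$

(b) *Let $f(x^*)=0$, $e=x^*-x$ and $R=-\Gamma\big[f(x^*)-f(x)-f'(x)e-\frac12f''(x)(e,e)\big]$. Then*
$$e-d=\tfrac12e\circ e+R,\qquad x^*-G_{f,\lambda}(x)=\tfrac12(e-d)\circ(e+d)+R-\tfrac\lambda2Hz.$$

(c) *If $f$ is $C^3$, then for every $w\in E$,*
$$(I-\lambda H)G_{f,\lambda}'(x)w=(1-\lambda)\big(H^2w+\tfrac12w\circ z\big)+\tfrac\lambda2(Hw)\circ z-\tfrac12\Gamma f'''(x)(w,d,d+\lambda z).$$

*Proof.* For (a), substitute $f'(x)d=-f(x)$ and $f'(x)z=-f''(x)(d,d+\lambda z)$. The first formula in (b) restates the definition of $R$. The second follows from it and $z=d\circ d+\lambda Hz$.

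For (c), differentiate in the direction $w$. We have $d'=Hw-w$. For fixed $a,b$, the derivative of $a\circ b$ is $w\circ(a\circ b)-\Gamma f'''(x)(w,a,b)$. Hence (2.2) gives
$$(I-\lambda H)z'=w\circ z+(Hw-w)\circ(2d+\lambda z)-\Gamma f'''(x)(w,d,d+\lambda z).$$
Now use $G'_{f,\lambda}(x)w=Hw+z'/2$. ∎

## 3. Majorizing Sequences Depending on the Orbit

**Definition 3.** *$K(E)$ is the least $K$ such that*
$$\|2a-b\|-1\le K\,(2-\|a+b\|)\quad\text{for all unit vectors }a,b\in E,$$
*and $K(E)=\infty$ if there is no such number.*

The choice $b=-a$ shows that $K(E)\ge1$. Suppose $K=K(E)<\infty$, and put $\omega=2-\|a+b\|$. Writing $a+\theta b=(1-\theta)a+\theta(a+b)$ and $a-\theta b=(1-2\theta)a+\theta(2a-b)$, we get

$$\|a+\theta b\|\le1+\theta-\theta\omega\ \ (0\le\theta\le1),\qquad\|a-\theta b\|\le1-\theta+\theta K\omega\ \ (0\le\theta\le\tfrac12).\tag{3.1}$$

**Lemma 3.** *For $1<p<\infty$ there is $C_p<\infty$ such that $K(E)\le C_p$ for every closed subspace $E$ of an $L^p$ space.*

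*Proof.* There is $C_p$ such that, for all complex numbers $a,b$,
$$|2a-b|^p-2|a|^p+|b|^p\le C_p\big(|a|^p+|b|^p-2|\tfrac{a+b}2|^p\big).$$
By homogeneity it suffices to check this on the compact set $|a|+|b|=1$. The bracket is positive for $a\ne b$ by strict convexity. Near $a=b$, both sides are second differences comparable to $|a-b|^2$, because $|\cdot|^p$ has a positive definite Hessian away from $0$. This gives $C_p$.

Now integrate the inequality for unit vectors $a,b\in L^p$. Since $y^p-1\ge p(y-1)$ for $y\ge0$,
$$p(\|2a-b\|-1)\le\|2a-b\|^p-1\le2C_p\big(1-\|\tfrac{a+b}2\|^p\big)\le pC_p(2-\|a+b\|).\qquad∎$$

The following inequality replaces termwise majorization. Put $q(L)=1-L+kL^2/2$.

**Lemma 4.** *Assume* (A) *or* (B). *Let $0<k\le\frac12$, with $k\ge0.343$ if $\lambda>1$. Let $a,\zeta\in E$ satisfy*
$$\|a\|=1,\qquad\|\zeta\|\le k\|a+\lambda\zeta\|,\tag{3.2}$$
*and put $s=\|\zeta\|$, $M=\|(1-\lambda)a+\zeta/4\|$. Then there is $L$ with*
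$$\max\{1,\|a+\zeta/2\|\}\le L<1/k,\qquad\tfrac k2sM\le q(L).\tag{3.3}$$
*For $0\le\lambda\le1$ one can take $L=1+k/(2(1-\lambda k))$.*

*Proof.* By (3.2), $s\le k/(1-|\lambda|k)$. Expansion gives the identity
$$q(1+s/2)=\tfrac k2s(1-\lambda+s/4)+\tfrac12\big(k-s(1-\lambda k)\big).\tag{3.4}$$
Put $s_0=k/(1-\lambda k)$, $L_0=1+s_0/2$ and $M_0=1-\lambda+s_0/4$, so that $q(L_0)=\frac k2s_0M_0$. If $0\le\lambda\le1$, then $s\le s_0\le1$ and $M\le M_0$, and $L=L_0$ works.

Now let $\delta>0$. Since $q(1)=k/2$, it is enough to find $L_1\in[\|a+\zeta/2\|,1/k)$ with $\frac k2sM\le q(L_1)$, and to check that $sM\le1$ if $L_1<1$. Then $L=\max\{1,L_1\}$ works.

*Case* (A). Here $\delta\le\frac1{17}$, $\delta K\le\frac13$ and $s\le\frac{17}{16}$. If $\lambda<0$, then $s\le\frac{17}{33}$ and $M<\frac65$. If $\lambda>1$, then $M<\frac13$. So $sM\le1$ in both cases.

Write $\zeta=sb$ with $\|b\|=1$, and put $\omega=2-\|a+b\|$ and $L_1=1+s/2-s\omega/2$. By (3.1), $L_1\ge\|a+\zeta/2\|$. On $[0,1+s/2]$ we have $-q'(L)=1-kL\ge\frac{15}{64}>\frac16$. Hence $L_1<1/k$ and
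$$q(L_1)\ge q(1+s/2)+s\omega/12.\tag{3.5}$$
There are three possibilities.

* If $\lambda=-\delta$, then $M\le1-\lambda+s/4$. By (3.1) and (3.2), $s\le k(1-\delta s+\delta sK\omega)$. So the last term of (3.4) is at least $-k\delta Ks\omega/2\ge-s\omega/12$.
* If $\lambda=1+\delta$ and $s\ge8\delta$, the last term of (3.4) is nonnegative. By (3.1), $M=\frac s4\|b-\frac{4\delta}sa\|\le1-\lambda+s/4+\delta K\omega$. Also $\frac k2s\delta K\omega\le s\omega/12$.
* If $\lambda=1+\delta$ and $s<8\delta$, then $M\le(1-\lambda+s/4)+2\delta$. The last term of (3.4) is at least $ks\delta$, because $s(1/k-1+\delta)\le8\delta(2+\delta)<1$.

In each of them, (3.4) and (3.5) give $\frac k2sM\le q(L_1)$.

*Case* (B). Put
$$L_1=\|a+\zeta/2\|,\qquad X=\operatorname{Re}\langle\zeta,a\rangle,\qquad Y=s_0-X,\qquad\kappa=\frac{2\lambda k^2}{1-\lambda^2k^2},\qquad A=\frac1{L_0}-k.$$
Squaring (3.2) gives $(1-\lambda^2k^2)s^2\le k^2(1+2\lambda X)$. As $X^2\le s^2$, this implies $|X|\le k|1+\lambda X|$, so $Y\ge0$. It also gives
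$$s^2\le s_0^2-\kappa Y,\qquad L_1^2\le L_0^2-\big(1+\tfrac\kappa4\big)Y,\qquad M^2\le M_0^2-\big(\tfrac{1-\lambda}2+\tfrac\kappa{16}\big)Y.$$
The estimates below show that $A$, $M_0$ and $1+\kappa/4$ are positive. In particular $L_1\le L_0<1/k$. Since $q(L)$ is a convex function of $L^2$, and by the arithmetic–geometric mean inequality,
$$q(L_1)\ge q(L_0)+\tfrac A2(L_0^2-L_1^2),\qquad sM\le\tfrac12\Big(\frac{M_0}{s_0}s^2+\frac{s_0}{M_0}M^2\Big).$$
Therefore $q(L_1)-\frac k2sM\ge\frac12QY$, where
$$Q=A\Big(1+\frac\kappa4\Big)+\frac k2\Big[\frac{\kappa M_0}{s_0}+\frac{s_0}{M_0}\Big(\frac{1-\lambda}2+\frac\kappa{16}\Big)\Big].$$
It remains to prove that $Q\ge0$, and that $sM\le1$ when $L_1<1$.

Let $-\frac12\le\lambda<0$. Then $s_0\le\frac12$, $A\ge\frac3{10}$, $|\kappa|\le\frac4{15}$, $0<M_0\le\frac{13}8$, and $|\kappa|/s_0=2|\lambda|k/(1-|\lambda|k)\le\frac23$. The last term of $Q$ is positive, so
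$$Q\ge\tfrac3{10}\cdot\tfrac{14}{15}-\tfrac14\cdot\tfrac23\cdot\tfrac{13}8=\tfrac7{25}-\tfrac{13}{48}>0.$$
If $L_1<1$, then $X<-s^2/4$, which gives $M\le1-\lambda\le\frac32$. Since $s\le\frac23$, we get $sM\le1$.

Let $1<\lambda\le\frac98$. Then $\kappa>0$. Both $A$ and $M_0/s_0=\frac14-(\lambda-1)(\frac1k-\lambda)$ decrease with $\lambda$ on this range, so
$$A\ge\frac{8-9k}{8-5k}-k,\qquad\frac{M_0}{s_0}\ge\frac{25k-8}{64k}>0.$$
Dropping the terms containing $\kappa$, we obtain
$$Q\ge A-\frac{2k^2}{25k-8}\ge\frac{8-9k}{8-5k}-k-\frac{2k^2}{25k-8}.$$
The right side is concave on $[0.343,\frac12]$. It exceeds $0.438-0.410$ at the left endpoint and equals $\frac3{22}-\frac19$ at the right endpoint. So $Q>0$ and $A>0$. Finally $sM\le\frac87(\frac18+\frac27)<1$. ∎

**Theorem 3.1.** *Let $\varphi$ be a majorizing function of $f$, and assume* (A) *or* (B). *If $\lambda>1$, assume also that $H_\varphi\ge0.343$ on $[0,t^*)$. Then* (1.1) *is well defined, and there are numbers $t_n$, with $t_0=0$, such that*
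$$t_n-\frac{\varphi(t_n)}{\varphi'(t_n)}\le t_{n+1}<t^*,\qquad\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|f(x_n)\|\le\varphi(t_n).\tag{3.6}$$
*The iterates converge to a zero $x^*$ of $f$, and $\|x^*-x_n\|\le t^*-t_n\to0$. For $0\le\lambda\le1$ one can take $t_{n+1}=G_{\varphi,\lambda}(t_n)$.*

*Proof.* Suppose that $x=x_n$ and $t=t_n<t^*$ satisfy $\|x-x_0\|\le t$ and $\|f(x)\|\le\varphi(t)$. Put $\tau=\varphi(t)/|\varphi'(t)|$ and $k=H_\varphi(t)$. By Lemma 1, $\|d\|\le\tau$ and $\|H\|\le k\le\frac12$, so $x_{n+1}$ is defined.

By (2.2), the vectors $a=d/\|d\|$ and $\zeta=z/\|d\|$ satisfy (3.2). If $d=0$, take any unit vector $a$ and $\zeta=0$ instead. Choose $L$ by Lemma 4 and set $t_{n+1}=t+\tau L$. Then $t_{n+1}\ge t+\tau$ and $\|x_{n+1}-x\|\le\tau L$.

For $0<l\le L$ with $t+\tau l\le t^*$, Taylor's formula reads
$$\varphi(t+\tau l)=\varphi(t)q(l)+\tau^2l^2\int_0^1(1-\theta)\big[\varphi''(t+\theta\tau l)-\varphi''(t)\big]d\theta.\tag{3.7}$$
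This is positive, because $q(l)\ge q(L)\ge0$ and $\varphi''$ is strictly increasing. Hence $t_{n+1}<t^*$.

By Lemma 2(a) and (3.3), the quadratic Taylor polynomial of $f$ at $x$, evaluated at $x_{n+1}$, has norm at most
$$\tfrac12\varphi''(t)\tau^2sM=\varphi(t)\tfrac k2sM\le\varphi(t)q(L).$$
By (2.1), the Taylor remainder is bounded by the last term of (3.7) with $l=L$. So $\|f(x_{n+1})\|\le\varphi(t_{n+1})$, and (3.6) follows by induction.

Since $|\varphi'|\le1$, we have $\varphi(t_n)\le t_{n+1}-t_n\to0$, so $t_n\to t^*$. The remaining assertions follow from (3.6). ∎

## 4. Main Convergence Theorem

In this section $f$ satisfies the $\gamma$-condition with $\gamma=1$ and $\alpha\le\alpha_*$. The theorem needs three more lemmas. For $0\le t<r$, put $\sigma=r-t$, $u=1-t=\sigma+c$ and $v=\sigma+2c$. Then $g=2\sigma^2/u$ and $|g'|=2\sigma v/u^2$. Since $uv\ge1$ and $u^2v\ge4\sigma c\cdot2c=4\sigma$, we have

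$$\frac g{|g'|}=\sigma\Big(1-\frac cv\Big),\qquad H_g=\frac1{v^2}\ge6-4\sqrt2>0.343,\tag{4.1}$$

$$\frac{g''}{|g'|}=\frac1{\sigma uv}\le\frac1\sigma,\qquad\frac{g'''}{|g'|}=\frac3{\sigma u^2v}\le\frac1{\sigma^2}.\tag{4.2}$$

For $\lambda\le1$, (4.1) gives
$$r-G_{g,\lambda}(t)=\sigma\rho_\lambda(\sigma),\qquad\rho_\lambda(\sigma)=1-\Big(1-\frac cv\Big)\Big(1+\frac1{2(v^2-\lambda)}\Big).$$

**Lemma 5.** *For $\lambda\le1$ and $0\le\sigma\le r$, we have $\frac14\le\rho_\lambda\le\frac12$, $-\frac{3c}4\le\rho_\lambda'\le\frac12$, and $\rho_0\le\frac38$.*

*Proof.* We have $\rho_1\le\rho_\lambda\le c/v\le\frac12$. Since $\sigma v\le\frac12$,
$$\rho_1-\frac14=\frac{\sigma(1-\sigma v)}{4v(v^2-1)}\ge0.$$
Next,
$$\rho_\lambda'=-\frac c{v^2}\Big(1+\frac1{2(v^2-\lambda)}\Big)+\frac{v-c}{(v^2-\lambda)^2}.$$
As $2\le v^2<3$, the first term lies in $[-3c/4,-c/3]$. The second lies in $[0,c]$, because $(v-c)/(v^2-1)^2$ decreases for $v\ge\sqrt2$. Finally $v-c\le cv^2$, so $\rho_0'\le0$ and $\rho_0\le\rho_0(0)=\frac38$. ∎

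**Lemma 6.** *Let $\alpha<\alpha_*$, $\Delta=r-r_1$ and $|\lambda|\le\frac98$. Suppose $f(x^*)=0$ and $\|x^*-x_0\|\le r_1$. If $\varepsilon=\|x^*-x\|\le\Delta/5$, then $G_{f,\lambda}(x)$ is defined and*
$$\|x^*-G_{f,\lambda}(x)\|\le4\varepsilon^3/\Delta^2.$$

*Proof.* Put $\sigma=4\Delta/5$ and $\xi=\varepsilon/\sigma\le\frac14$. The segment $[x,x^*]$ lies within distance $r-\sigma$ of $x_0$. In the notation of Lemma 2(b), Lemma 1, (4.2) and Taylor's formula give
$$\|a\circ b\|\le\|a\|\|b\|/\sigma,\qquad\|e-d\|\le\xi\varepsilon/2,\qquad\|R\|\le\xi^2\varepsilon/6.$$
Hence $\|d\|\le9\varepsilon/8$, $\|H\|\le9\xi/8$ and $\|\lambda H\|\le81/256$. By Lemma 2(b),
$$\|x^*-G_{f,\lambda}(x)\|\le\Big(\tfrac{17}{32}+\tfrac16+\tfrac12\big(\tfrac98\big)^4\tfrac{256}{175}\Big)\xi^2\varepsilon\le2\xi^2\varepsilon\le4\varepsilon^3/\Delta^2.\qquad∎$$

For case (C) we compare the orbit with that of the nearest parameter in $[0,1]$. To first order, the distance between the two orbits contracts almost as fast as $r-t_n$, so the perturbations add up without being amplified geometrically.

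**Lemma 7.** *Let $N\ge5$ be an integer, let $\mu\in\{0,1\}$, and let $|\lambda-\mu|=\delta\le1/(330N^2)$. Define $y_0=x_0$, $y_{n+1}=G_{f,\mu}(y_n)$, $t_0=0$, $t_{n+1}=G_{g,\mu}(t_n)$ and $\sigma_n=r-t_n$. Then, for $n\le N$, the iterate $x_n$ is defined and $\|x_n-y_n\|\le\sigma_n/100$.*

*Proof.* By Theorem 3.1, $\|y_n-x_0\|\le t_n$ and $\|f(y_n)\|\le g(t_n)$. Put $\nu_n=\|x_n-y_n\|/\sigma_n$. Suppose that $\nu=\nu_n\le1/100$, and write $y,t,\sigma$ for $y_n,t_n,\sigma_n$.

Let $x=y+w$ lie on the segment $[y,x_n]$, and put $t'=t+\|w\|$. In the identity
$$f(x)=f'(x)w+f(y)-\int_0^1[f'(x)-f'(y+\theta w)]w\,d\theta,$$
the integral has norm at most $g'(t')\|w\|+g(t)-g(t')$, by Lemma 1. Also $g(t)\le(1-\nu)^{-2}g(t')$. So at $x$,
$$\|d\|\le\frac{2g(t)-g(t')}{|g'(t')|}\le\Lambda\frac{g(t')}{|g'(t')|},\qquad\Lambda=\frac2{(1-\nu)^2}-1<1.041.\tag{4.3}$$

Let $k=H_g(t')$ and $m=g'''(t')g(t')^2/|g'(t')|^3$, and define
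$$P_0(k,m)=\frac{3k^2+m}2,\qquad P_1(k,m)=\frac{k^3+m}{2(1-k)^2}.$$
Lemma 2(c) applied to $g$ gives $G'_{g,\mu}(t')=P_\mu(k,m)$. Applied to $f$, with (4.3) and $k\le\frac12$, it gives
$$\|G'_{f,\mu}(x)\|\le P_\mu(\Lambda k,\Lambda^2m)\le\frac{\Lambda^3}{(2-\Lambda)^2}G'_{g,\mu}(t')\le(1+23\nu)G'_{g,\mu}(t').$$
The last step holds because $\Lambda^3/(2-\Lambda)^2$ is convex in $\nu$, equals $1$ at $\nu=0$, and is less than $1.23$ at $\nu=0.01$.

Integrating along the segment and using Lemma 5, we get
$$\begin{aligned}\|G_{f,\mu}(x_n)-y_{n+1}\|&\le(1+23\nu)\,\sigma\big[\rho_\mu(\sigma)-(1-\nu)\rho_\mu(\sigma-\nu\sigma)\big]\\&\le(1+23\nu)(1+2\sigma)\,\nu\,\sigma_{n+1}.\end{aligned}$$
At $x_n$, (4.1) and (4.3) give $\|H\|\le0.521$ and $\|d\|\le0.61\sigma$. Hence $x_{n+1}$ is defined, and
$$\|x_{n+1}-G_{f,\mu}(x_n)\|=\tfrac\delta2\|H^2(I-\lambda H)^{-1}(I-\mu H)^{-1}d\|\le\tfrac38\delta\sigma\le\tfrac32\delta\sigma_{n+1}.$$
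Thus
$$\nu_{n+1}\le(1+23\nu_n)(1+2\sigma_n)\nu_n+\tfrac32\delta.$$
We have $\nu_0=0$ and $\sum\sigma_i\le2r$. If $n<N$ and $\nu_i\le1/(23N)$ for all $i\le n$, it follows that
$$\nu_{n+1}\le\tfrac32\delta N\exp(1+4r)<14\delta N<1/(23N).$$
Since $1/(23N)<1/100$, the induction is complete. ∎

**Theorem 4.1.** *Let $f$ satisfy the $\gamma$-condition at $x_0$ with $\alpha\le\alpha_*=3-2\sqrt2$, and let $\delta=\operatorname{dist}(\lambda,[0,1])$. Assume one of the following:*

(A) $\delta\le1/(3K(E)+14)$;

(B) *$E$ is a Hilbert space and $-\frac12\le\lambda\le\frac98$;*

(C) *$\delta\le1/(330N^2)$ and $\alpha\le\alpha_*-7\cdot4^{-N}$ for some integer $N\ge5$.*

*Then* (1.1) *is well defined and converges to a zero $x^*$ of $f$ with $\gamma\|x^*-x_0\|\le r_1$, and*
$$\gamma\|x^*-x_n\|\le\tfrac3{10}\,2^{-n},\qquad n\ge0.\tag{4.4}$$
*If $\alpha<\alpha_*$, the convergence is cubic. More precisely, let $\Delta=r-r_1$ and let $m$ be an integer with $4^m(\alpha_*-\alpha)\ge7$. Then, for $n\ge m$,*
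$$\|x^*-x_{n+1}\|\le\frac{4\gamma^2}{\Delta^2}\|x^*-x_n\|^3,\qquad\gamma\|x^*-x_n\|\le\frac\Delta2\Big(\frac25\Big)^{3^{n-m}}.\tag{4.5}$$

*Proof.* Take $\gamma=1$. Theorem 3.1, with $\varphi=h$ and parameter $0$, provides a zero within distance $r_1$ of $x_0$. If $r_1<r$, there is no other zero within distance $r$. Indeed, by Lemma 1 the mean of $f'$ over the segment joining two such zeros would be at distance less than $1$ from $I$, hence invertible. So every zero within distance $r$ of $x_0$ lies within distance $r_1$.

Next, $\alpha_*-\alpha=g(r_1)\le2\Delta^2/c$. Hence
$$4^m(\alpha_*-\alpha)\ge7\quad\Longrightarrow\quad\tfrac3{10}2^{-m}\le\Delta/5.\tag{4.6}$$

In cases (A) and (B), apply Theorem 3.1 with $\varphi=g$, which (4.1) permits. By (3.6) and (4.1), $r-t_{n+1}\le(r-t_n)/2$. This gives (4.4), since $r<0.293$.

In case (C) we may assume $\delta>0$, since otherwise (A) holds. Let $\mu$ be the endpoint of $[0,1]$ nearest to $\lambda$, and let $x^*=\lim y_n$ in Lemma 7. For $n\le N$ we get $\|x^*-x_n\|\le1.01\sigma_n\le\frac3{10}2^{-n}$. By (4.6) with $m=N$, Lemma 6 applies from $x_N$ on, and each step multiplies the error by at most $4/25$. So (4.4) holds for all $n$.

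In all three cases, (4.5) follows from (4.4), (4.6) and Lemma 6. ∎

## 5. Breakdown for Negative Parameters in $\ell^1$

The grading used below is adapted from the description of Newton iterates by the Strahler number of trees [1], [8, Section 6.4]. Every member of the family computes exactly the coordinates that Chebyshev's method has reached. For $\lambda<0$, however, the sum of all the coordinates grows more slowly. The remaining coordinates must then have a negative sum, and this increases the norm.

**Theorem 5.1.** *Let $\lambda=-\delta<0$, $n=12+\lceil18/\delta\rceil$ and $\alpha_*-16^{-n-1}\le\alpha\le\alpha_*$. There is an analytic map $f$ on the open unit ball of real $\ell^1$, satisfying the $\gamma$-condition at $x_0=0$ with $\gamma=1$ and $\beta=\alpha$, for which $x_{n+1}$ is not defined. That is, an earlier iterate leaves the unit ball, or one of the inverses in* (1.1) *fails to exist.*

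*Proof.* *Step 1: the scalar orbits.* Let $t_i$ and $\bar t_i$ be the orbits of $0$ under $G_{h,\lambda}$ and $G_{h,0}$. By Lemma 2(c), $G_{h,0}$ is strictly increasing on $[0,r_1)$, and it tends to $r_1$ at $r_1$. So $t<G_{h,\lambda}(t)\le G_{h,0}(t)<r_1$ there, and both orbits stay in $[0,r_1)$. We claim that
$$2\bar t_n-t_n\ge r.\tag{5.1}$$

Let $r-\sigma_i$ and $r-\bar\sigma_i$ be the corresponding orbits for $g$. Lemma 5 gives $r4^{-n}\le\bar\sigma_n\le r(3/8)^n$ and $\sum\sigma_i\le2r$. Moreover,
$$\rho_\lambda(0)=\tfrac38\Big(1+\frac\delta{6+3\delta}\Big),\qquad\rho_\lambda(\sigma)\ge\rho_\lambda(0)(1-\sqrt2\,\sigma).$$
Therefore
$$\frac{\sigma_n}{\bar\sigma_n}\ge(1-2\sqrt2\,r)\exp\Big(\frac{n\delta}{6+4\delta}\Big)\ge\frac{\exp(3)}6>3.$$

Put $\eta=\alpha_*-\alpha$. For $\mu\in\{\lambda,0\}$, $\varphi\in\{g,h\}$ and $0\le t<r_1$,
$$G_{\varphi,\mu}(t)=t+\frac{|g'(t)|}{g''(t)}\psi(H_\varphi(t)),\qquad\psi(k)=k+\frac{k^2}{2(1-\mu k)}.$$
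Here $0\le\psi'\le2$ on $[0,\frac12]$, and $H_g-H_h=\eta g''/g'^2$. Hence
$$0\le G_{g,\mu}(t)-G_{h,\mu}(t)\le2\eta/|g'(t)|\le\eta/(r-t).$$
With Lemma 5, this shows that $r-t_i$ and $r-\bar t_i$ are at least $r4^{-i}$. Lemma 5 also gives $|G'_{g,\mu}|\le1$. So at step $n$ each orbit for $h$ differs from the corresponding orbit for $g$ by at most $\eta4^n/(3r)$. Since $\eta\le r^216^{-n}$,
$$2\bar t_n-t_n\ge r+\sigma_n-2\bar\sigma_n-\eta4^n/r\ge r+r4^{-n}-\eta4^n/r\ge r.$$

*Step 2: the operator.* Index the unit basis of $\ell^1$ as $b_{i,j}$, where $i\ge0$ is the *level* and $j\in\{1,2\}$ is the *weight*. For $k\ge2$, define a symmetric $k$-linear map $B_k$ of norm $1$ on basis vectors as follows. Let $i$ be the highest level among the arguments, and let $j$ be the total weight of the arguments of level $i$. The value is $b_{i,j}$ if $j\le2$, and $b_{i+1,1}$ otherwise. Put
$$f_0(x)=x-\alpha b_{0,1}-\sum_{k\ge2}B_k(x,\dots,x),\qquad\|x\|<1.$$
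Termwise differentiation shows that $f_0$ satisfies the $\gamma$-condition. By Theorem 3.1, its Chebyshev iterates $y_i$, starting from $0$, satisfy $\|y_i\|<r$ and converge to a zero $x^*$. Let $x_i$ be its iterates with parameter $\lambda$.

Suppose, for a contradiction, that $x_0,\dots,x_n$ are all defined and have norm less than $r$. Let $Sx$ denote the sum of the coordinates of $x$. Since $SB_k(w_1,\dots,w_k)=\prod Sw_j$, we have $Sf_0(x)=-h(Sx)$. Differentiating this relation twice and applying $S$ to (2.2) gives
$$Sx_i=t_i,\qquad Sy_i=\bar t_i\qquad(i\le n).\tag{5.2}$$

*Step 3: the exact coordinates.* Let $V_i$ be the closed span of the basis vectors of level at least $i$, and let $W_i=\mathbb Rb_{i,2}+V_{i+1}$. The definition of $B_k$ gives three rules.

* If one argument lies in $V_i$ (respectively $W_i$), so does the value.
* If two arguments lie in $V_i$, the value lies in $W_i$.
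* If three arguments lie in $V_i$, or one lies in $V_i$ and another in $W_i$, the value lies in $V_{i+1}$.

For $\|x\|<r$, the Neumann series shows that $\Gamma$ preserves these subspaces. So the rules also hold for the product $\circ$ and for $\Gamma f_0'''$.

Suppose $e=x^*-x\in V_i$, and use Lemma 2(b) with either parameter. The integral form of the remainder gives $R\in V_{i+1}$. Hence $e-d\in W_i$ and $d\in V_i$. Applying (2.2) twice gives first $z\in V_i$ and then $z\in W_i$, so $Hz\in V_{i+1}$. Thus the next error lies in $V_{i+1}$. By induction, $x^*-x_i$ and $x^*-y_i$ lie in $V_i$ for $i\le n$. In particular $x_n-y_n\in V_n$.

Next, $y_i$ is supported on the levels below $i$. This is clear for $i=0$. If it holds for $i$, then $f_0(y_i)$ involves only those levels and $b_{i,1}$. Also $f_0(y_i)=-f_0'(y_i)d\in V_i$, so $f_0(y_i)\in\mathbb Rb_{i,1}$. Both $b_{i,1}$ and $b_{i,2}$ are eigenvectors of $f_0'(y_i)$. Hence $d\in\mathbb Rb_{i,1}$ and $d\circ d\in\mathbb Rb_{i,2}$, which proves the assertion for $i+1$.

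So $y_n$ and $x_n-y_n$ have disjoint supports. By (5.2) and (5.1),
$$\|x_n\|=\|y_n\|+\|x_n-y_n\|\ge\bar t_n+(\bar t_n-t_n)\ge r,$$
a contradiction.

*Step 4: breakdown.* Let $i\le n$ be the first index for which $x_i$ is undefined or $\|x_i\|\ge r$. In the first case take $f=f_0$. In the second, choose a linear functional $\chi$ with $\|\chi\|\le1$ and $\chi(x_i)=r$. On the unit ball of $\ell^1\oplus_1\mathbb R\cong\ell^1$, define
$$f(x,w)=\big(f_0(x),\,-h'(\chi(x))\,w\big).$$
Then $f'(0)=I$. For $k\ge2$, the term of degree $k$ comes, up to sign, from the symmetric $k$-linear map
$$\big((\xi_j,w_j)\big)_{j\le k}\mapsto\Big(B_k(\xi_1,\dots,\xi_k),\ \sum_jw_j\prod_{l\ne j}\chi(\xi_l)\Big),$$
whose norm is at most $1$. So $f$ satisfies the same $\gamma$-condition.

At points $(x,0)$ both $f'$ and $H_f$ are block diagonal. The iterates of $f$ are therefore $(x_j,0)$ as long as they exist. If $(x_i,0)$ is reached and lies in the unit ball, then $f'(x_i,0)$ is singular, because $h'(r)=0$. ∎

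**Remark.** Let $\delta_-(\alpha)$ be the supremum of those $\delta$ for which the $\gamma$-condition with constant $\alpha$ implies convergence for all $\lambda\in[-\delta,0]$ in all Banach spaces. By Theorems 4.1(C) and 5.1, there are absolute constants $C_1,C_2>0$ such that, for $\alpha<\alpha_*$ close to $\alpha_*$,
$$\frac{C_1}{|\log(\alpha_*-\alpha)|^2}\le\delta_-(\alpha)\le\frac{C_2}{|\log(\alpha_*-\alpha)|}.$$
We have not determined the exact order. Nor have we decided whether some $\lambda>1$ retains the constant $\alpha_*$ in every Banach space. The numerical bounds in (A), (B) and (C) are not claimed to be optimal. Some bound on $\lambda$ is needed even on the real line: for $|\lambda|\ge1/(2\alpha_*)\approx2.914$ and $\alpha=1/(2|\lambda|)$, the first step from $0$ is undefined for one of the maps $x-\alpha\pm x^2$.

## References

[1] J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis, *J. ACM*, **57** (2010), Article 33.

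[2] J.A. Ezquerro, J.M. Gutiérrez, M.A. Hernández, A construction procedure of iterative methods with cubical convergence II: Another convergence approach, *Appl. Math. Comput.*, **92** (1998), 59–68.

[3] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, *Bull. Austral. Math. Soc.*, **55** (1997), 113–130.

[4] D. Han, The convergence on a family of iterations with cubic order, *J. Comput. Math.*, **19** (2001), 467–474.

[5] M.A. Hernández, N. Romero, On a characterization of some Newton-like methods of R-order at least three, *J. Comput. Appl. Math.*, **183** (2005), 53–66.

[6] Z. Huang, G. Ma, On the local convergence of a family of Euler–Halley type iterations with a parameter, *Numer. Algorithms*, **52** (2009), 419–433.

[7] Y. Ling, X. Xu, Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle, arXiv:1212.0719.

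[8] C. Pivoteau, B. Salvy, M. Soria, Algorithms for combinatorial systems: well-founded systems and Newton iterations, arXiv:1109.2688.

[9] X. Wang, C. Li, On the united theory of the family of Euler–Halley type methods with cubical convergence in Banach spaces, *J. Comput. Math.*, **21** (2003), 195–200.
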